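\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage[a4paper, total={6in, 8in}]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Tn}{T^{\mathrm{ABC}}_n}
\newcommand{\Tb}{\tilde T^{\mathrm{ABC}}_n}
\newcommand{\Ulim}{U^{\mathrm{ABC}}}
\newcommand{\pto}{\xrightarrow{p}}
\newcommand{\dto}{\xrightarrow{d}}

\title{Asymptotics for the area between cumulative incidence curves
without functional limit theorems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two groups subject to competing risks can be compared through the area between
their estimated cumulative incidence functions. Mack, Ditzhaus, Munko and Pauly
found the null limit of this area and showed that a wild bootstrap turns it into
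an asymptotically exact and consistent test. Their argument rests on two
functional central limit theorems. We give a short, self-contained proof that
needs neither. The area is approximated by an average over finitely many random
time points, with an error controlled by second moments alone. What remains is a
product rule, a computation of a characteristic function and Lindeberg's theorem.
Independent left-truncation and right-censoring are allowed, and the multipliers
need no fourth moment.
\end{abstract}

\section{Introduction}
Patients in a clinical study are often exposed to several mutually exclusive
causes of failure. The probability of having failed from a given cause by a given
time is the cumulative incidence function (CIF), and a basic question is whether
this function is the same under two treatments.

The classical tests of \citet{gray1988} and \citet{pepe1991} accumulate signed
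differences, which may cancel when the curves cross. \citet{lyu2020} therefore
considered the area between the curves (ABC). Recently, \citet{mack2026} showed
that this statistic is not asymptotically normal, identified its limit, and
proved that the wild bootstrap yields an asymptotically exact and consistent test.

Their proof applies the continuous mapping theorem on the Skorokhod space to two
imported results. One is the functional central limit theorem for the
Aalen-Johansen estimator \citep[Theorem IV.4.2]{andersen1993}, which builds on
product integration and Rebolledo's theorem. The other is its conditional version
for the resampling scheme of \citet{lin1997}, due to \citet{beyersmann2013} and
\citet{dobler2017}, which requires a conditional tightness argument. Other routes
to the second result are known. \citet{bluhmki2018,bluhmki2019} resample the
Nelson-Aalen process and use the functional delta method, and
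\citet{dietrich2025} work with a variant of Rebolledo's theorem for bootstrap
martingales. Each of these routes passes through weak convergence of processes.

In this paper, we prove the results on the ABC test without that step. The
integral of $|x|$ differs from its Monte Carlo approximation at $m$ random time
points by $O(m^{-1/2})$, however much the square integrable function $x$
oscillates. Hence finite-dimensional convergence and bounded second moments
suffice. Both can be read off from an exact formula for the estimation error, and
for the bootstrap from a sum of independent variables with bounded weights. No
tightness criterion, Skorokhod topology, delta method or martingale central limit
theorem is invoked. We also verify that the limit distribution is continuous, a
fact that \citet{mack2026} use without proof.

The individual tools are classical, and our contribution is the shorter proof
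obtained by combining them. That integral functionals can be handled without
tightness of paths goes back to \citet{grinblat1976} and \citet{cremers1986}. The
exact formula is a scalar case of Duhamel's equation
\citep{aalen1978,gill1990}. Exponential martingales are a standard means of
proving central limit theorems \citep[Chapter VIII]{jacod2003}. Continuity of the
laws of Gaussian norms is covered by the theory in \citet{tsirelson1975} and
\citet{davydov1998}, and our comparison of critical values is an instance of
Lemma 1 of \citet{janssen2003}. In each case we prove what we need directly.

Section 2 fixes the model and states the exact formula. Sections 3 and 4 state
the results for the asymptotic test and the bootstrap test, and Section 5
discusses the scope of the method. The proofs are collected in the Appendix.

\section{Model and Notation}
We work in the model of \citet{mack2026}. There are two independent groups
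$j=1,2$ with $n_j$ observed individuals, $n=n_1+n_2$, and two causes of failure
$k=1,2$ with cause-specific hazards $\alpha^{(j)}_k$. The survival functions and
the CIFs are
\[
K^{(j)}(t)=\exp\Big(-\int_0^t(\alpha^{(j)}_1+\alpha^{(j)}_2)(u)\,du\Big),
\qquad
F^{(j)}_k(t)=\int_0^tK^{(j)}(u)\alpha^{(j)}_k(u)\,du,
\]
and $S^{(j)}_k=1-F^{(j)}_k$. We fix an interval $I=[t_1,t_2]\subset[0,\infty)$ of
length $\ell>0$ such that all hazards are integrable on $[0,t_2]$, and write
$\|x\|=\int_I|x(t)|\,dt$. The testing problem is
\[
H_0: F^{(1)}_1=F^{(2)}_1\text{ on }I
\qquad\text{versus}\qquad
H_1: F^{(1)}_1(t)\ne F^{(2)}_1(t)\text{ for some }t\in I.
\]

Let $N^{(j)}_{k,i}(t)$ indicate that individual $i$ of group $j$ has been seen to
fail from cause $k$ by time $t$. Put $N^{(j)}_k=\sum_iN^{(j)}_{k,i}$, and let
$Y^{(j)}(t)\le n_j$ be the number at risk just before $t$. Each individual fails
at most once. Independent left-truncation and right-censoring, and the
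independence of the groups, enter only through the multiplicative intensity model
\citep[Chapter III]{andersen1993}. That is, the four processes $N^{(j)}_k$ have
no common jumps and, in the joint filtration of the two groups, the $Y^{(j)}$ are
predictable and
\[
M^{(j)}_k(t)=N^{(j)}_k(t)-\int_0^tY^{(j)}(u)\alpha^{(j)}_k(u)\,du
\]
are local square integrable martingales. As usual under truncation, the model is
conditional on entry into the study, so the sample sizes are known at time zero.
We take $n$ as the asymptotic index. The proofs read the same if $n$ is random
and tends to infinity in probability.

Throughout we assume that there are deterministic functions $y^{(j)}$ and
constants $\kappa^{(j)}\in(0,1)$ with
\begin{equation}\label{ass}
\sup_{0<u\le t_2}\Big|\frac{Y^{(j)}(u)}{n_j}-y^{(j)}(u)\Big|\pto0,
\qquad \inf_{0<u\le t_2}y^{(j)}(u)>0,
\qquad \frac{n_j}{n}\pto\kappa^{(j)}.
\end{equation}

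\begin{remark}
\citet{mack2026} print the conditions on $y^{(j)}$ for $u\in[t_1,t_2]$. For
$t_1=0$ this gives \eqref{ass}. For $t_1>0$ their conditions have to be read from
time zero on, as we do, because their limiting covariance integrates $1/y^{(j)}$
from zero. A condition on $[t_1,t_2]$ alone cannot suffice. Let all hazards equal
$1$, let there be no censoring, and let group 1 enter at time $0$ and group 2 at
time $t_1/2$. Then $H_0$ and the printed conditions hold, but the two estimators
of $F_1(t)$ defined below converge to $(1-e^{-2t})/2$ and $(1-e^{t_1-2t})/2$.
\end{remark}

With $0/0=0$, the Kaplan-Meier and Aalen-Johansen estimators are
\[
\hat K^{(j)}(t)=\prod_{u\le t}\Big(1-\frac{\Delta N^{(j)}_1(u)+\Delta N^{(j)}_2(u)}{Y^{(j)}(u)}\Big),
\qquad
\hat F^{(j)}_k(t)=\int_0^t\frac{\hat K^{(j)}(u-)}{Y^{(j)}(u)}\,dN^{(j)}_k(u),
\]
and $\hat S^{(j)}_k=1-\hat F^{(j)}_k$. Comparing jumps shows that
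$\hat F^{(j)}_1+\hat F^{(j)}_2+\hat K^{(j)}=1$. The usual martingale
representation of $\hat F^{(j)}_1$ has a remainder term. Keeping one additional
factor in the integrand makes it exact.

\begin{lemma}\label{exact}
Fix a group and omit its index.
\begin{enumerate}[label=(\alph*)]
\item If $t\le t_2$ and $Y>0$ on $(0,t]$, then
\[
\hat F_1(t)-F_1(t)=\int_0^t\frac{\hat K(u-)}{K(u)}
\Big[\frac{S_2(u)-F_1(t)}{Y(u)}\,dM_1(u)+\frac{F_1(u)-F_1(t)}{Y(u)}\,dM_2(u)\Big].
\]
\item Under \eqref{ass}, the estimators $\hat F_1,\hat F_2,\hat K$ converge to
$F_1,F_2,K$ uniformly on $[0,t_2]$, in probability.
\end{enumerate}
\end{lemma}

From now on we index the four transitions by $r=(j,k)$. We write
$N_{r,i},N_r,M_r,\alpha_r$ accordingly, and set $Y_r=Y^{(j)}$, $K_r=K^{(j)}$,
$\hat K_r=\hat K^{(j)}$ and $y_r=\kappa^{(j)}y^{(j)}$. Define
\[
g_r(u,t)=(-1)^{j-1}\,\one(u\le t)\times
\begin{cases}
S^{(j)}_2(u)-F^{(j)}_1(t),&k=1,\\
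F^{(j)}_1(u)-F^{(j)}_1(t),&k=2,
\end{cases}
\]
and let $\hat g_r$ be the same expression in the estimators. Integrals in $u$
without limits extend over $(0,t_2]$.

\section{Asymptotic Area based Test}
The ABC statistic is
\[
\Tn=\sqrt n\,\|\hat F^{(1)}_1-\hat F^{(2)}_1\|.
\]
To describe its limit, take independent standard Brownian motions $B_r$ and put
\[
\mathbb U(t)=\sum_r\int g_r(u,t)\sqrt{\alpha_r(u)/y_r(u)}\,dB_r(u),\qquad t\in I.
\]
For $u\le t$, the kernel $g_r(u,t)$ is a function of $u$ plus a continuous
function of $t$. We may therefore take $\mathbb U$ to have continuous paths. It
is a centered Gaussian process with the continuous covariance function
\[
\Gamma(s,t)=\sum_r\int g_r(u,s)g_r(u,t)\frac{\alpha_r(u)}{y_r(u)}\,du,
\]
which is the function $\Gamma_{\mathbb U}$ of \citet{mack2026}. The next two
statements are their Theorems 2 and 3.

\begin{theorem}\label{null}
Under \eqref{ass} and $H_0$, we have $\Tn\dto\Ulim:=\|\mathbb U\|$.
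\end{theorem}

For a level $\alpha\in(0,1)$, let
$q_\alpha=\inf\{x:P(\Ulim\le x)\ge1-\alpha\}$ and
$\varphi_{n,\alpha}=\one(\Tn>q_\alpha)$.

\begin{theorem}\label{alt}
Under \eqref{ass} and $H_1$, we have $\Tn\pto\infty$, and hence
$E\varphi_{n,\alpha}\to1$.
\end{theorem}

\section{Wild Bootstrap Test}
The unknown quantile $q_\alpha$ is estimated by resampling. Let the multipliers
$G_{r,i}$ be independent of each other and of the data, with
\begin{equation}\label{mult}
EG_{r,i}=0,\qquad EG_{r,i}^2=1,\qquad
\eta(x):=\sup_{n,r,i}E\big[G_{r,i}^2\one(|G_{r,i}|>x)\big]\to0
\quad\text{as }x\to\infty.
\end{equation}
The last condition is automatic if the multipliers of each group have one fixed
law, and it holds for laws varying with $n$ if their fourth moments are bounded.
Thus \eqref{mult} covers the multipliers of \citet{mack2026}. Their bootstrap
statistic is
\[
\Tb=\|\hat V_n\|,\qquad
\hat V_n(t)=\sqrt n\sum_{r,i}G_{r,i}\int\frac{\hat g_r(u,t)}{Y_r(u)}\,dN_{r,i}(u).
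\]
We write $E^*$ and $P^*$ for integration over the multipliers with the data held
fixed. Random vectors $\xi_n$ converge in distribution to $\xi$
\emph{conditionally on the data, in probability}, if $E^*f(\xi_n)\pto Ef(\xi)$
for every bounded Lipschitz function $f$. The following statements correspond to
Theorems 5 and 6 of \citet{mack2026}.

\begin{theorem}\label{boot}
Assume \eqref{ass} and \eqref{mult}. Under both $H_0$ and $H_1$, we have
$\Tb\dto\Ulim$ conditionally on the data, in probability.
\end{theorem}

Let $q^*_{n,\alpha}=\inf\{x:P^*(\Tb\le x)\ge1-\alpha\}$ and
$\varphi^*_{n,\alpha}=\one(\Tn>q^*_{n,\alpha})$.

\begin{theorem}\label{test}
Assume \eqref{ass} and \eqref{mult}.
\begin{enumerate}[label=(\alph*)]
\item Under $H_0$, we have $E|\varphi_{n,\alpha}-\varphi^*_{n,\alpha}|\to0$. If
moreover $F^{(1)}_1(t_2)>0$, the rejection probabilities of both tests tend to
$\alpha$.
\item Under $H_1$, we have $E\varphi^*_{n,\alpha}\to1$.
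\end{enumerate}
\end{theorem}

\begin{remark}\label{degenerate}
The positivity condition in (a) is tacit in \citet{mack2026}, and it is
necessary. If $H_0$ holds with $F^{(1)}_1(t_2)=0$, then almost surely no failure
from cause 1 occurs up to $t_2$. So $\Tn=0$ and neither test rejects.
\end{remark}

\section{Conclusion and Discussion}
We derived the null limit of the ABC statistic and the validity of its wild
bootstrap from finite-dimensional limits and bounded second moments. One sampling
lemma serves the statistic and its bootstrap version, and no increment of either
process has to be estimated. For the same reason, fourth moments of the
multipliers never appear.

The saving depends on the statistic being an integral. The argument does not
yield the two functional limit theorems that \citet{mack2026} quote as tools,
which remain the natural basis for Kolmogorov-Smirnov tests and confidence bands.
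Like their theorems, ours assume that hazards exist. We have not considered the
modified bootstrap for discontinuous CIFs outlined in their Appendix B.

\appendix
\section*{Appendix}
\setcounter{theorem}{0}
\renewcommand{\thetheorem}{A.\arabic{theorem}}

\section{Proofs}
Besides basic probability theory, we use three textbook facts.
\begin{enumerate}[label=(F\arabic*)]
\item For bounded predictable $a_r$, the variable $\sum_r\int a_r\,dM_r$ has mean
zero and variance $E\sum_r\int a_r^2Y_r\alpha_r\,du$
\citep[Section II.4]{andersen1993}. Put $A=\sum_r\int\alpha_r\,du<\infty$. As
$Y_r\le n$, it follows that
\begin{equation}\label{iso}
E\Big(\frac1{\sqrt n}\sum_r\int a_r\,dM_r\Big)^2\le Ab^2
\qquad\text{if all }|a_r|\le b.
\end{equation}
\item (Lindeberg) Let $\xi_{n,i}$ be rowwise independent centered random vectors
with $\sum_i\operatorname{Cov}(\xi_{n,i})\to\Sigma$ and
$\sum_iE[|\xi_{n,i}|^2\one(|\xi_{n,i}|>\varepsilon)]\to0$ for all
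$\varepsilon>0$. Then $\sum_i\xi_{n,i}\dto N(0,\Sigma)$
\citep[Proposition 2.27]{vaart1998}.
\item (P\'olya) If nondecreasing random functions on a compact interval converge
pointwise in probability to a continuous deterministic function, they converge
uniformly in probability. The same holds for distribution functions on
$\mathbb R$ whose limit is a continuous distribution function. Both follow by
bounding each function between its values on a finite grid.
\end{enumerate}

We begin with two lemmas that do not involve the model. The first takes the place
of all tightness arguments.

\begin{lemma}\label{sampling}
Let $X_n$ and $X$ be c\`adl\`ag processes on $I$ with $EX_n(t)^2\le C^2$ and
$EX(t)^2\le C^2$ for all $n$ and $t$. If the finite-dimensional distributions of
$X_n$ converge to those of $X$, then $\|X_n\|\dto\|X\|$. The same is true if both
convergences are understood conditionally on the data, in probability.
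\end{lemma}

\begin{proof}
Let $\mu$ be the uniform distribution on $I^m$. For $s\in I^m$ put
$\|x\|_s=\frac{\ell}{m}\sum_{l=1}^m|x(s_l)|$. Under $\mu$, this is an average of
$m$ i.i.d.\ variables with mean $\|x\|$, so
\[
\int(\|x\|_s-\|x\|)^2\,\mu(ds)\le\frac{\ell}{m}\int_Ix(t)^2\,dt.
\]
For $x=X_n$ or $x=X$, the right-hand side has expectation at most $\ell^2C^2/m$.
Let $f$ be bounded with Lipschitz constant $1$. By Fubini's theorem and the
Cauchy-Schwarz inequality,
\[
E\big|E^*f(\|X_n\|)-Ef(\|X\|)\big|
\le\frac{2\ell C}{\sqrt m}+\int E\big|E^*f(\|X_n\|_s)-Ef(\|X\|_s)\big|\,\mu(ds).
\]
The integrand is bounded and, by assumption, tends to zero for each $s$. Let
$n\to\infty$ and then $m\to\infty$. For the unconditional statement, replace
$E^*$ by $E$.
\end{proof}

The second lemma is needed only to pass from distributions to critical values.

\begin{lemma}\label{atoms}
Let $X$ be a centered Gaussian process on $I$ with continuous paths, a continuous
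covariance function and $EX(t_2)^2>0$. Then $\|X\|$ has no atoms.
\end{lemma}

\begin{proof}
First, $P(\|X\|=0)\le P(X(t_2)=0)=0$. Now let $x>0$. Take a finite grid in $I$
containing $t_2$, and let $\xi=(\xi_1,\dots,\xi_d)^\top$ be an orthonormal basis
of the span in $L^2(P)$ of the values of $X$ on the grid. Put $b(t)=E[\xi X(t)]$.
The process $R=X-\xi^\top b$ is uncorrelated with, and hence independent of, the
standard normal vector $\xi$. So $|\xi|$ has a density and is independent of
$(\vartheta,R)$, where $\vartheta=\xi/|\xi|$.

If $\|R\|<x$, the convex function $\rho\mapsto\|\rho\,\vartheta^\top b+R\|$ on
$[0,\infty)$ starts below $x$ and therefore equals $x$ at most once. Its value at
$\rho=|\xi|$ is $\|X\|$. Conditioning on $(\vartheta,R)$ gives
\[
P(\|X\|=x)\le P(\|R\|\ge x)\le\frac{\ell}{x}\sup_{t\in I}\sqrt{ER(t)^2}.
\]
As $R(t)$ is the residual of an orthogonal projection,
$ER(t)^2\le E(X(t)-X(s))^2$ for every grid point $s$. Hence the bound tends to
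zero with the mesh of the grid.
\end{proof}

We now return to the model. Choose $c>0$ such that $y_r\ge2c$ on $(0,t_2]$ for
all $r$. Let $\Omega_n$ be the event that $Y_r\ge cn$ on $(0,t_2]$ for all $r$,
and put $w_r=n/\max(Y_r,cn)$. Then $w_r\le1/c$ always, and $w_r=n/Y_r$ on
$\Omega_n$. By \eqref{ass}, $Y_r/n\to y_r$ and $w_r\to1/y_r$ uniformly in
probability, and $P(\Omega_n)\to1$. Define
\begin{align*}
h_r(u,t)&=w_r(u)\frac{\hat K_r(u-)}{K_r(u)}\,g_r(u,t),
& Z_n(t)&=\frac1{\sqrt n}\sum_r\int h_r(u,t)\,dM_r(u),\\
\hat h_r(u,t)&=w_r(u)\,\hat g_r(u,t),
& Z^*_n(t)&=\frac1{\sqrt n}\sum_{r,i}G_{r,i}\int\hat h_r(u,t)\,dN_{r,i}(u).
\end{align*}
The processes $Z_n$ and $Z_n^*$ are c\`adl\`ag, and $h_r(\cdot,t)$ is
predictable. In each group, $S_2=K+F_1$ and $0\le F_1(t)-F_1(u)\le K(u)$ for
$u\le t$, so $|g_r(u,t)|\le K_r(u)$. Also $|\hat g_r|\le1$. Therefore
\begin{equation}\label{bounded}
|h_r|\le1/c,\qquad|\hat h_r|\le1/c.
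\end{equation}

\begin{proof}[Proof of Lemma \ref{exact}]
(a) For $u\le t$, let $p(u)=(F_1(t)-F_1(u))/K(u)$. This is the probability of
failing from cause 1 by time $t$, given survival to time $u$. It is absolutely
continuous with $p'=-(1-p)\alpha_1+p\alpha_2$. Write $\hat K_-(u)=\hat K(u-)$.
Since $d\hat F_1=\hat K_-\,dN_1/Y$ and $d\hat K=-\hat K_-(dN_1+dN_2)/Y$, the
product rule gives
\[
d(\hat F_1+p\hat K)
=\frac{\hat K_-}{Y}\big[(1-p)\,dN_1-p\,dN_2+Yp'\,du\big]
=\frac{\hat K_-}{Y}\big[(1-p)\,dM_1-p\,dM_2\big].
\]
The function $\hat F_1+p\hat K$ equals $F_1(t)$ at $0$ and $\hat F_1(t)$ at $t$,
and $1-p(u)=(S_2(u)-F_1(t))/K(u)$. Integration over $(0,t]$ proves (a).

(b) Fix $t\le t_2$. By (a), on $\Omega_n$ the variable
$\sqrt n(\hat F_1(t)-F_1(t))$ is, up to sign, the sum of the two terms of
$Z_n(t)$ that belong to the group. This sum has second moment at most $A/c^2$ by
\eqref{iso} and \eqref{bounded}. Hence $\hat F_1(t)\pto F_1(t)$, and (F3) makes
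the convergence uniform. Exchanging the causes gives the claim for $\hat F_2$,
and then for $\hat K=1-\hat F_1-\hat F_2$.
\end{proof}

By part (a) and the definition of $\hat V_n$, we have on $\Omega_n$
\begin{equation}\label{repr}
\Tn=\big\|Z_n+\sqrt n(F^{(1)}_1-F^{(2)}_1)\big\|,\qquad \Tb=\|Z^*_n\|.
\end{equation}
By part (b), and because $K_r$ is continuous and positive on $[0,t_2]$,
\begin{equation}\label{kernel}
h_r\to g_r/y_r\quad\text{and}\quad\hat h_r\to g_r/y_r
\qquad\text{uniformly on }(0,t_2]\times I,\text{ in probability}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{null}]
We have $EZ_n(t)^2\le A/c^2$ by \eqref{iso} and \eqref{bounded}, and $\Gamma$ is
bounded. By \eqref{repr}, Lemma \ref{sampling} and L\'evy's continuity theorem,
it suffices to show for $s_1,\dots,s_m\in I$ and $\theta\in\mathbb R^m$ that
\[
Ee^{\ii L}\to e^{-\sigma^2/2},\qquad\text{where }
L=\sum_l\theta_lZ_n(s_l),\quad
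\sigma^2=\sum_{l,l'}\theta_l\theta_{l'}\Gamma(s_l,s_{l'}).
\]
Put $\beta_r(u)=n^{-1/2}\sum_l\theta_lh_r(u,s_l)$. Then
$L=\sum_r\int\beta_r\,dM_r$, and $|\beta_r|\le b/\sqrt n$ with
$b=\sum_l|\theta_l|/c$. Let
\[
R(v)=\sum_r\int_0^v(e^{\ii\beta_r}-1-\ii\beta_r)Y_r\alpha_r\,du,
\qquad
\mathcal E(v)=\exp\Big(\ii\sum_r\int_0^v\beta_r\,dM_r-R(v)\Big).
\]
Taylor's formula and $Y_r\le n$ give $|R(v)|\le Ab^2/2$ and, with
\eqref{kernel},
\[
R(t_2)=-\frac12\sum_r\int\beta_r^2Y_r\alpha_r\,du+O(n^{-1/2})\pto-\frac{\sigma^2}{2}.
\]
At a jump of $N_r$, the process $\mathcal E$ is multiplied by $e^{\ii\beta_r}$.
Between jumps its logarithmic derivative is
$-\sum_r(e^{\ii\beta_r}-1)Y_r\alpha_r$. Thus
\[
\mathcal E(t_2)=1+\sum_r\int\mathcal E(u-)(e^{\ii\beta_r(u)}-1)\,dM_r(u).
\]
The integrands are bounded and predictable, so (F1), applied to real and
imaginary parts, yields $Ee^{\ii L-R(t_2)}=1$. By bounded convergence,
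\[
\big|e^{\sigma^2/2}Ee^{\ii L}-1\big|\le E\big|e^{\sigma^2/2}-e^{-R(t_2)}\big|\to0.
\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{alt}]
The CIFs are continuous, so $\delta=\|F^{(1)}_1-F^{(2)}_1\|>0$ under $H_1$. On
$\Omega_n$ we have $\Tn\ge\sqrt n\,\delta-\|Z_n\|$ by \eqref{repr}, while
$E\|Z_n\|\le\ell\sqrt A/c$ by \eqref{iso} and \eqref{bounded}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{boot}]
Given the data, $Z^*_n$ is a sum of independent centered terms, one for each of
the at most $n$ observed failures. Its conditional covariance is
\[
\hat\Gamma_n(s,t)=\frac1n\sum_r\int\hat h_r(u,s)\hat h_r(u,t)\,dN_r(u).
\]
In particular, \eqref{bounded} gives
\begin{equation}\label{bootmoment}
E^*Z^*_n(t)^2\le1/c^2.
\end{equation}
Fix $s,t\in I$ and consider the bounded deterministic functions
$a_r(u)=g_r(u,s)g_r(u,t)/y_r(u)^2$. Using first \eqref{kernel} with
$\sum_rN_r(t_2)\le n$, and then \eqref{iso}, we obtain
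\[
\hat\Gamma_n(s,t)=\frac1n\sum_r\int a_r\,dN_r+o_p(1)
=\sum_r\int a_r\frac{Y_r}{n}\alpha_r\,du+o_p(1)\pto\Gamma(s,t).
\]

Now fix $s_1,\dots,s_m\in I$. Each summand of $(Z^*_n(s_l))_{l\le m}$ is a
multiplier times a vector of length at most $c^{-1}\sqrt{m/n}$. The conditional
Lindeberg sum in (F2) is therefore at most
$mc^{-2}\eta(\varepsilon c\sqrt{n/m})$, which tends to zero by \eqref{mult}.
Every subsequence has a further subsequence along which the matrix
$(\hat\Gamma_n(s_l,s_{l'}))_{l,l'}$ converges almost surely, and along it (F2)
applies for almost all data. Hence the finite-dimensional distributions of
$Z^*_n$ converge to those of $\mathbb U$ conditionally on the data, in
probability. By \eqref{bootmoment} and Lemma \ref{sampling}, $\|Z^*_n\|$
converges to $\|\mathbb U\|$ in the same sense. Finally, $\Tb=\|Z^*_n\|$ on
$\Omega_n$, an event that depends only on the data and has probability tending
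to one.
\end{proof}

\begin{proof}[Proof of Theorem \ref{test}]
(a) By Remark \ref{degenerate} we may assume $F^{(1)}_1(t_2)>0$. Then
$\int\alpha^{(1)}_1\,du>0$, and $g_{(1,1)}(u,t_2)\ge K^{(1)}(t_2)>0$ for
$u\le t_2$, so $\Gamma(t_2,t_2)>0$. By Lemma \ref{atoms}, the distribution
function $\Psi$ of $\Ulim$ is continuous. Theorem \ref{null} now shows that
$E\varphi_{n,\alpha}\to\alpha$ and that $\Psi(\Tn)$ is asymptotically uniform on
$(0,1)$. By Theorem \ref{boot} and (F3),
\[
\varepsilon_n:=\sup_x\big|P^*(\Tb\le x)-\Psi(x)\big|\pto0.
\]
If $\Psi(\Tn)<1-\alpha-\varepsilon_n$, both critical values exceed $\Tn$ and
neither test rejects. If $\Psi(\Tn)>1-\alpha+\varepsilon_n$, then
$\Psi(x)>1-\alpha+\varepsilon_n$ for some $x<\Tn$. Both critical values are then
at most $x$, and both tests reject. Consequently,
\[
E|\varphi_{n,\alpha}-\varphi^*_{n,\alpha}|
\le P\big(|\Psi(\Tn)-(1-\alpha)|\le\varepsilon_n\big)\to0,
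\]
which also gives $E\varphi^*_{n,\alpha}\to\alpha$.

(b) On $\Omega_n$, \eqref{repr} and \eqref{bootmoment} give $E^*\Tb\le\ell/c$,
so $q^*_{n,\alpha}\le\ell/(c\alpha)$ by Markov's inequality. The claim follows
from Theorem \ref{alt}.
\end{proof}

\end{document}
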